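\documentclass[11pt]{amsart}
\usepackage{mathtools,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\cA{\mathcal{A}}\def\cC{\mathcal{C}}\def\cF{\mathcal{F}}\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}\def\cK{\mathcal{K}}\def\cL{\mathcal{L}}\def\cM{\mathcal{M}}
\def\cO{\mathcal{O}}\def\cT{\mathcal{T}}
\def\E{\mathsf E}\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\ud{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RT}{\R^{d+1}_{0,T}}
\newcommand{\loc}{{\ell oc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\renewcommand{\theproblem}{\Alph{problem}}
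\numberwithin{equation}{section}

\title[Controller vs.\ stopper games with costs below $C^{1,1}$]{Failure of Sobolev regularity in multi-dimensional\\ singular-controller vs.\ stopper games with costs below $C^{1,1}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{zero-sum stochastic games, singular control, variational inequalities, gradient constraints, Sobolev regularity, Baire category.}

\begin{document}

\begin{abstract}
Bovo, De Angelis and Issoglio showed that the value of a singular-controller vs.\ stopper game solves a variational inequality in $W^{1,2,p}_\loc$, assuming that the square of the cost of control $f$ has H\"older continuous second derivatives in space. We determine how far this assumption can be relaxed when $d\ge2$, the other data are smooth and bounded, and the diffusion is uniformly elliptic. A Lipschitz gradient of $f$ suffices, but no modulus of continuity $\omega$ with $s/\omega(s)\to0$ does. Among costs in the $C^{1,\omega}$-closure of the smooth functions that decrease strictly in time and strictly dominate the slope of the obstacle, a Baire-typical one has an action region of Lebesgue measure zero. For such a cost, unless doing nothing is optimal for the controller, the value is not even in $W^{1,2,1}_\loc$ and the variational inequality has no Sobolev solution. We also prove that second derivatives of $f^2$ in $L^{p/2}_\loc$ give a value in $W^{1,2,p}_\loc$, for $p$ above an explicit threshold, and that the exponent $p/2$ is sharp.
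\end{abstract}

\maketitle

\section{Introduction}
A controller and a stopper play a zero-sum game on $[0,T]$. The controller chooses a direction $n$ and a non-decreasing process $\nu$ in the $d$-dimensional equation
\begin{equation}\label{eq:dyn}
\ud X_s=b(X_s)\ud s+\sigma(X_s)\ud W_s+n_s\ud\nu_s,
\end{equation}
and pays $f(t,x)$ for each unit of $\nu$. The stopper ends the game and collects these payments, together with a running payoff $h$ and a terminal payoff $g$. Bovo, De Angelis and Issoglio \cite{BDI} prove that the value $v$ belongs to $W^{1,2,p}_\loc$ for every finite $p$ and satisfies
\begin{equation}\label{eq:VI}
\min\big\{\max\{\partial_tv+\cL v-rv+h,\ g-v\},\ f-|\nabla v|\big\}=0\quad\text{a.e.},
\end{equation}
where $\cL$ generates the uncontrolled diffusion and $r$ is the discount rate. One of their hypotheses is that $f^2$ has H\"older continuous second derivatives in space. Since $f$ is only compared with first derivatives of $v$, one derivative of $f$ might seem enough, and so it is for $d=1$ (Remark \ref{rem:d1}). We show that for $d\ge2$ the second derivative cannot be spared.

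Fix any smooth bounded $b,\sigma,g,h$ with $\sigma\sigma^\top$ uniformly elliptic, and any modulus $\omega$ with $s/\omega(s)\to0$ as $s\downarrow0$. For instance, $\omega(s)$ may equal $s^\alpha$ with $\alpha<1$, or $s\log\log(1/s)$, for small $s$. Consider the costs in the $C^{1,\omega}$-closure of the smooth functions that satisfy strictly the conditions $\partial_tf\le0$ and $f\ge|\nabla g|$ of \cite{BDI}. Our main result (Theorem \ref{thm:generic}) says that for a Baire-typical such cost {\em the action region $\{|\nabla v|=f\}$ is a closed Lebesgue-null set}. Consequently, either the controller never needs to act, or $\partial_tv+\cL v$ is a measure with a non-zero singular part. In the second case \eqref{eq:VI} has no solution in the class of \cite{BDI}. The loss of regularity also occurs for Brownian motion with time-independent data (Theorem \ref{thm:ex}).

In the same setting we prove a matching positive result (Theorem \ref{thm:pos}). If $f^2$ has two space derivatives in $L^{p/2}_\loc$, then $v\in W^{1,2,p}_\loc$, provided that $p$ exceeds a threshold which is $d+1$ for Brownian motion. The exponent $p/2$ cannot be lowered. In particular, the Lipschitz modulus for $\nabla f$ is the borderline.

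Our method is to cut thin grooves in the cost, parallel to the direction in which the controller pushes. Grooves of spacing $\rho$ and depth $K\rho^2$ are small in $C^{1,\omega}$ as $\rho\to0$, however large $K$ is. Between two grooves the cost has curvature of order $-K$ across the direction of push. We show that this confines the action region to the grooves, up to a set of measure $O(K^{-1/6})$. The positive result, with its square root dependence on $D^2f^2$, is an essential part of this estimate. The perturbation is modelled on the corrugations of Nash \cite{N}: an oscillation orthogonal to a vector changes its length only to second order. The positive result uses the integral form of Bernstein's method (Lions \cite{L}; see also De Pascale et al.\ \cite{DEP} for transport densities).

Sobolev regularity under a gradient constraint goes back to Evans \cite{E}, and bounded second derivatives to Wiegner \cite{W} and Ishii and Koike \cite{IK}. State-dependent costs are treated by Zhu \cite{Zhu} and by Kelbert and Moreno-Franco \cite{KM}. As in \cite{BDI}, the estimates in these works differentiate the cost twice. Hynd and Mawi \cite{HM}, Safdari \cite{S}, and Chen and Qian \cite{CQ} allow more general convex constraints, which do not depend on the state. The sequels to \cite{BDI} deal with restricted control directions \cite{BDP1}, degenerate noise \cite{BDP2}, and finer properties in one dimension \cite{BD,BM}.

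The closest work is by Andersson, Shahgholian and Weiss \cite{ASW}. They prove optimal $C^{1,\alpha/2}$ regularity for a double obstacle problem associated with the constraint $|\nabla u-A(x)|\le1$, where $A\in C^\alpha$. Their example of optimality, due to S.~M\"uller, is singular on one hyperplane and still has integrable second derivatives. We adapt it to show that $p/2$ is sharp. We know of no earlier result in which a $C^1$ cost destroys $W^{2,1}$ regularity, or in which the action region is typically null.

Sections \ref{sec:not} and \ref{sec:set} contain the notation and the statements. Section \ref{sec:pen} gives estimates for smooth costs, and Section \ref{sec:rough} extends them to rough ones. The main result is proved in Section \ref{sec:gen} and the examples are built in Section \ref{sec:ex}. Three auxiliary lemmas are proved in the Appendix.

\section{Notation}\label{sec:not}
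Fix $T>0$ and, except in Remark \ref{rem:d1}, $d\ge2$. Let $\RT=[0,T]\times\R^d$ and $\cO_m=[0,T)\times B_m$, where $B_m$ is the open ball of radius $m$ about the origin. The symbols $\nabla$, $D^2$ and $\Delta$ refer to the space variables. We write $|\cdot|$ both for Euclidean norms and for Lebesgue measure. Functions in $C_b^\infty$ are bounded together with all their derivatives.

A function is in $W^{1,2,p}_\loc$ if it lies in $L^p(\cO_m)$ for every $m$, together with its weak derivatives $\partial_t$, $\nabla$ and $D^2$. For $p>d+2$ the norm of $W^{1,2,p}(\cO_m)$ controls the parabolic H\"older norm of the gradient, with exponent $1-(d+2)/p$.

Throughout, $\omega:(0,\infty)\to(0,\infty)$ is non-decreasing and $s/\omega(s)\to0$ as $s\downarrow0$. The Banach space $E_\omega$ is the completion of $C_b^\infty(\RT)$ in the norm
\[
\|\varphi\|_\omega=\|\varphi\|_\infty+\|\partial_t\varphi\|_\infty+\|\nabla\varphi\|_\infty+\sup_{t,\,x\ne x'}\frac{|\nabla\varphi(t,x)-\nabla\varphi(t,x')|}{\omega(|x-x'|)}.
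\]
The last term is at most $\sup_{s>0}\min\{s\|D^2\varphi\|_\infty,2\|\nabla\varphi\|_\infty\}/\omega(s)$. Hence
\begin{equation}\label{eq:crit}
\varphi_j,\partial_t\varphi_j,\nabla\varphi_j\to0\text{ uniformly and }\sup_j\|D^2\varphi_j\|_\infty<\infty\quad\Longrightarrow\quad\|\varphi_j\|_\omega\to0.
\end{equation}

\section{Setting and Main Results}\label{sec:set}
The following assumption is in force in the whole paper.
\begin{assumption}[Fixed data]\label{ass}
The functions $b,\sigma$ on $\R^d$ and $g,h$ on $\RT$ are of class $C^\infty_b$, with $g,h\ge0$. The rate $r$ is non-negative, and $a\coloneqq\sigma\sigma^\top\ge\theta I$ for some $\theta>0$.
\end{assumption}
A {\em cost} is a bounded, uniformly continuous function $f$ on $\RT$ which is non-increasing in time and satisfies $\inf f>0$ and $f\ge|\nabla g|$. It is {\em smooth} if $f\in C_b^\infty$. For a smooth cost all the hypotheses of \cite{BDI} hold.

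Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions, and let $\cT_t$ be the set of stopping times bounded by $T-t$. The set $\cA_t$ consists of pairs $(n,\nu)$ in which $n$ is a progressively measurable unit vector and $\nu$ is adapted, right-continuous and non-decreasing, with $\nu_{0-}=0$ and $\E[\nu_{T-t}^2]<\infty$. If $X$ solves \eqref{eq:dyn} with $X_{0-}=x$, the payoff is
\[
\cJ_{t,x}(n,\nu,\tau)=\E\Big[e^{-r\tau}g(t+\tau,X_\tau)+\int_0^\tau e^{-rs}h(t+s,X_s)\ud s+\int_{[0,\tau]}e^{-rs}f(t+s,X_s)\circ\ud\nu_s\Big].
\]
In the last integral a jump at time $s$ is charged $\int_0^{\nu_s-\nu_{s-}}f(t+s,X_{s-}+\lambda n_s)\ud\lambda$ before discounting. We set
\[
v_f(t,x)=\inf_{(n,\nu)\in\cA_t}\sup_{\tau\in\cT_t}\cJ_{t,x}(n,\nu,\tau).
\]
This is the upper value of \cite{BDI}, and it is the only notion of value that we use. Clearly $0\le v_f\le M\coloneqq\|g\|_\infty+T\|h\|_\infty$. All terms of the payoff are non-negative, so $f\le\lambda\tilde f$ with $\lambda\ge1$ implies $v_f\le\lambda v_{\tilde f}$. Therefore
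\begin{equation}\label{eq:stab}
\|v_f-v_{\tilde f}\|_\infty\le M\|f-\tilde f\|_\infty/\min\{\inf f,\inf\tilde f\}.
\end{equation}

Let $\cL=\frac12\tr(aD^2)+\langle b,\nabla\rangle$ and $\cH=\partial_t+\cL$. Their formal adjoints are $\cL^*$ and $\cH^*$. In \cite{BDI}, equation \eqref{eq:VI} is understood as follows.
\begin{problem}\label{prb}
For some $p>d+2$, find $u\in W^{1,2,p}_\loc$ such that $u\ge g$ and $|\nabla u|\le f$ on $\RT$, $u(T,\cdot)=g(T,\cdot)$, and
\[
\cH u-ru+h\ge0\ \text{ a.e.\ on }\{u>g\},\qquad \cH u-ru+h\le0\ \text{ a.e.\ on }\{|\nabla u|<f\}.
\]
\end{problem}
The formulation in \cite{BDI} also asks for quadratic growth, and for the equation to hold pointwise where both constraints are slack. Here both requirements are automatic.

The set of costs
\[
\cF_\omega=\big\{f\in E_\omega:\ \inf(f-|\nabla g|)>0,\ \sup\partial_tf<0\big\}
\]
is non-empty and open in $E_\omega$. For Lipschitz costs $\nabla v_f$ is continuous (Lemma \ref{lem:C1}), so the {\em action region} $\cM_f\coloneqq\{|\nabla v_f|=f\}$ is a closed subset of $\RT$.

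\begin{theorem}\label{thm:generic}
Let $d\ge2$ and let Assumption \ref{ass} hold. For every $f$ in a dense $G_\delta$ subset of $\cF_\omega$ we have $|\cM_f|=0$, and one of the following holds:
\begin{enumerate}
\item[(i)] the control $\nu\equiv0$ attains $v_f(t,x)$ for every $(t,x)$;
\item[(ii)] the distribution $\partial_tv_f+\cL v_f$ is a Radon measure on $(0,T)\times\R^d$ with a non-zero singular part. In this case $v_f\notin W^{1,2,1}_\loc$ and Problem \ref{prb} has no solution.
\end{enumerate}
\end{theorem}

\begin{remark}
In case (i), $v_f$ equals the value $v^0$ of the uncontrolled stopping problem, which does not depend on $f$. So (i) is excluded as soon as $|\nabla v^0|>f$ at one point. For example, if $g=0$ and $h$ depends on $x$, it is excluded for all $f$ with $\|f\|_\infty$ small enough.
\end{remark}

For the positive result, let $p_0\coloneqq1+\sup_x(\tr a(x)\,\tr a^{-1}(x))^{1/2}$. We have $p_0\ge d+1$, with equality for $a=I$.

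\begin{theorem}\label{thm:pos}
Let Assumption \ref{ass} hold and let $p_0<p<\infty$. If $f$ is a cost whose weak derivatives $\nabla f^2$ and $D^2f^2$ are in $L^{p/2}(\cO_m)$ for every $m$, then $v_f\in W^{1,2,p}_\loc$. If also $p>d+2$, then $v_f$ solves Problem \ref{prb}. In particular, this applies to all large $p$ when $\nabla f$ is Lipschitz in $x$, uniformly in $t$.
\end{theorem}

\begin{theorem}\label{thm:ex}
Let $d\ge2$, $b=0$, $\sigma=I$ and $r=0$. There are time-independent, non-negative $g,h\in C_b^\infty$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\omega$ as in Section \ref{sec:not} there are time-independent costs $f\in E_\omega$, with $\|f-1\|_\omega$ arbitrarily small, such that $v_f\notin W^{1,2,1}_\loc$ and Problem \ref{prb} has no solution.
\item[(b)] For every $q\in(2,\infty)$ there is a time-independent cost $f$ such that $f^2\in W^{2,p/2}_\loc(\R^d)$ for all $p\in[2,q)$, while $v_f\notin W^{1,2,q}_\loc$.
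\end{enumerate}
\end{theorem}

\section{Penalised Problem and A Priori Estimates}\label{sec:pen}
In this section $f$ is a smooth cost.

\subsection{The penalised problem}
Choose convex functions $\psi_\eps\in C^\infty(\R)$ which vanish on $(-\infty,0]$, are positive on $(0,\infty)$, and equal $(y-\eps)/\eps$ for $y\ge2\eps$. We use the following facts from \cite[Thms.\ 5.3, 5.9, 6.1, 6.2 and Lemmas 5.6, 5.7]{BDI}.

\begin{theorem}[\cite{BDI}]\label{thm:BDI}
There are $\eps_k,\delta_k\to0$ and $u_k\in\bigcap_{q<\infty}W^{1,2,q}_\loc$ with $u_k(T,\cdot)=g(T,\cdot)$ and
\begin{equation}\label{eq:pen}
\cH u_k=ru_k-h-\pi_k+\mu_k,\qquad\pi_k=\tfrac1{\delta_k}(g-u_k)^+,\quad\mu_k=\psi_{\eps_k}(z_k),\quad z_k=|\nabla u_k|^2-f^2.
\end{equation}
The functions $\pi_k$ and $\partial_tu_k$ are bounded above by constants independent of $k$ and $f$. Moreover, $(u_k,\nabla u_k)\to(v_f,\nabla v_f)$ locally uniformly on $\RT$, $u_k\to v_f$ weakly in each $W^{1,2,q}(\cO_m)$, and $v_f$ solves Problem \ref{prb}.
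\end{theorem}

We drop the index $k$. Estimates for $u$ are made on bounded sets and for large $k$, so that $|u|\le M+1$ and $|\nabla u|\le\|f\|_\infty+1$. In this section, except in Lemma \ref{lem:hess}, constants $C$ may depend on the fixed data, the bounded set, the exponent $p$, and upper bounds for $f$ and $1/f$. They do {\em not} depend on $k$ or on derivatives of $f$.

Let $N=\big(\tr(a(D^2u)^2)\big)^{1/2}$, which is comparable to $|D^2u|$. By \eqref{eq:pen}, the bounds on $\pi$ and $\partial_tu$, and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:muN}
0\le2\mu\le\tr(aD^2u)+C\le(\tr a)^{1/2}N+C,\qquad|\Delta u|\le(\tr a^{-1})^{1/2}N.
\end{equation}
The right-hand side of \eqref{eq:pen} has its spatial gradient in $L^q_\loc$ for all finite $q$. So $\nabla u$ is locally of class $W^{1,2,q}$ on $(0,T)\times\R^d$, and we may differentiate the equation. This gives
\begin{equation}\label{eq:boch}
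\cH|\nabla u|^2=N^2+2\sum_iu_{x_i}\cH u_{x_i}\ge N^2-C(1+N)+2\langle\nabla u,\nabla\mu-\nabla\pi\rangle.
\end{equation}
Where $|\nabla u|\ge|\nabla g|$ we have $\langle\nabla u,\nabla\pi\rangle\le0$. Since $\partial_tf\le0$, it follows that
\begin{equation}\label{eq:z}
\cH z\ge N^2-C(1+N)+2\langle\nabla u,\nabla\mu\rangle-\cL f^2\qquad\text{a.e.\ on }\{|\nabla u|\ge|\nabla g|\}.
\end{equation}

\subsection{An integral bound}
\begin{proposition}\label{prp:Lp}
For $p>p_0$, $m\ge1$ and large $k$,
\[
\|\mu\|_{L^p(\cO_m)}+\|u\|_{W^{1,2,p}(\cO_m)}\le C\Big(1+\big\|(\cL f^2)^+\big\|_{L^{p/2}(\cO_{m+2})}^{1/2}\Big).
\]
The same bound holds for $\|v_f\|_{W^{1,2,p}(\cO_m)}$.
\end{proposition}
\begin{proof}
Take $\xi\in C_c^\infty(B_{m+2})$ with $0\le\xi\le1$ and $\xi=1$ on $B_{m+1}$. Integrals are over $\cO_{m+2}$. Since $p>3$, the function $\Psi(y)=\int_0^y\psi_\eps^{p-2}$ is convex and of class $C^2$. Thus $\cH\Psi(z)\ge\mu^{p-2}\cH z$. Also $0\le\Psi(z)\le z^+\mu^{p-2}\le C\mu^{p-2}$, and $\Psi(z)$ is continuous and vanishes at time $T$. Integrate by parts on a compact subinterval of $(0,T)$ and let the subinterval increase. Interpreting the left-hand side as the corresponding upper limit, we get
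\[
\int\xi^p\mu^{p-2}\cH z\le\int\Psi(z)\cL^*\xi^p\le C\int(\xi\mu)^{p-2}.
\]
On $\{\mu>0\}$ we have $|\nabla u|>f\ge|\nabla g|$, so \eqref{eq:z} applies. Its transport term contributes
\[
2\int\xi^p\mu^{p-2}\langle\nabla u,\nabla\mu\rangle=-\frac2{p-1}\int\mu^{p-1}\big(\xi^p\Delta u+\langle\nabla\xi^p,\nabla u\rangle\big).
\]
By \eqref{eq:muN}, $2\mu\Delta u\le(p_0-1)N^2+CN$ and $\mu\le C(1+N)$. Altogether,
\[
\frac{p-p_0}{p-1}\int(\xi\mu)^{p-2}(\xi N)^2\le C\int(\xi\mu)^{p-2}\big(1+\xi N+(\cL f^2)^+\big).
\]
Absorb the term $\xi N$ by Young's inequality and use $(\xi\mu)^2\le C+C(\xi N)^2$. We obtain
\[
\int(\xi\mu)^p\le C\int(\xi\mu)^{p-2}\big(1+(\cL f^2)^+\big),
\]
and H\"older's inequality gives $\|\xi\mu\|_{L^p}^2\le C\|1+(\cL f^2)^+\|_{L^{p/2}}$. This bounds $\cH u$ in $L^p(\cO_{m+1})$. The terminal datum is smooth, so the local $L^p$ estimate for linear parabolic equations bounds $u$ in $W^{1,2,p}(\cO_m)$. The bound passes to the weak limit $v_f$.
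\end{proof}

\subsection{Stability and bounded second derivatives}
By \eqref{eq:pen} we have $\cH u\ge-C$, and hence
\begin{equation}\label{eq:low}
\cH v_f\ge-C\quad\text{a.e.\ on }\RT,
\end{equation}
where $C$ depends only on the fixed data.

\begin{lemma}\label{lem:energy}
Let $\cK\subset(0,T)\times\R^d$ be compact, and let $f,\tilde f$ be smooth costs. Then $\|\mu\|_{L^1(\cK)}\le C$ for large $k$, and
\[
\|\nabla v_f-\nabla v_{\tilde f}\|_{L^2(\cK)}^2\le C\|f-\tilde f\|_\infty .
\]
\end{lemma}
\begin{proof}
Take $0\le\xi\in C_c^\infty((0,T)\times\R^d)$ with $\xi=1$ on $\cK$. By \eqref{eq:pen}, $\int\xi\mu\le C+\int u\cH^*\xi\le C$. In the same way \eqref{eq:low} gives $\int\xi|\cH v_f|\le C$, and likewise for $\tilde f$. For $w=v_f-v_{\tilde f}$ we have $\cH w^2=2w\cH w+\langle a\nabla w,\nabla w\rangle$. Therefore
\[
\theta\int\xi|\nabla w|^2\le\int w^2\cH^*\xi+2\|w\|_\infty\int\xi|\cH w|\le C\|w\|_\infty,
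\]
and we conclude by \eqref{eq:stab}.
\end{proof}

The next lemma is a parabolic version of the interior estimate in \cite{W,IK}. Its proof is in Appendix \ref{app:hess}.
\begin{lemma}\label{lem:hess}
For a smooth cost $f$, the derivatives $D^2v_f$ and $\partial_tv_f$ are locally bounded in the open set $\cC=\{v_f>g\}\cap\{0<t<T\}$.
\end{lemma}

\section{The Variational Inequality with a Rough Cost}\label{sec:rough}
Fix a probability density $\phi\in C_c^\infty((0,1)\times B_1)$. For a cost $f$ and $s\in(0,\frac12]$ let
\[
F_s(t,x)=\int f^2\big((1-s)t+sTt',\,x-sx'\big)\phi(t',x')\ud t'\ud x',\qquad f_s=\big(F_s+\|F_s-f^2\|_\infty\big)^{1/2}.
\]
Then $f_s\ge f$ is a smooth cost and $f_s\to f$ uniformly. By \eqref{eq:stab}, $v_{f_s}\to v_f$ uniformly.

\begin{proof}[{\bf Proof of Theorem \ref{thm:pos}}]
By Minkowski's inequality $\cL f_s^2$ is bounded in $L^{p/2}(\cO_m)$ for every $m$. Proposition \ref{prp:Lp} shows that $v_{f_s}\to v_f$ weakly in $W^{1,2,p}(\cO_m)$. If $p>d+2$, the gradients also converge locally uniformly, so the pointwise conditions of Problem \ref{prb} hold for $v_f$. For small $s$, a compact subset of $\{v_f>g\}$ lies in $\{v_{f_s}>g\}$, and a compact subset of $\{|\nabla v_f|<f\}$ lies in $\{|\nabla v_{f_s}|<f_s\}$. Thus the two differential inequalities pass to the weak limit.
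\end{proof}

\begin{lemma}\label{lem:C1}
If the cost $f$ is Lipschitz on $\RT$, then $\nabla v_f$ exists, is continuous, and is the locally uniform limit of $\nabla v_{f_s}$. For two such costs with $\|f-\tilde f\|_\infty\le\frac12$,
\[
|\nabla v_f-\nabla v_{\tilde f}|\le C\|f-\tilde f\|_\infty^{1/8}\quad\text{on }\overline\cO_m.
\]
Here $C$ depends on the costs only through their Lipschitz constants and their upper and lower bounds.
\end{lemma}
\begin{proof}
We have $\|f_s-f\|_\infty\le Cs$ and $|\cL f_s^2|\le C/s$. Put $w=v_{f_s}-v_{f_{s/2}}$. Then $\|w\|_\infty\le Cs$ by \eqref{eq:stab}. By Proposition \ref{prp:Lp} with $p$ large, $\nabla w(t,\cdot)$ is $\frac56$-H\"older on $B_{m+1}$ with constant $Cs^{-1/2}$. Comparing $\nabla w$ with difference quotients of step $\ell=s^{3/4}$, we find
\[
|\nabla w|\le Cs/\ell+Cs^{-1/2}\ell^{5/6}\le Cs^{1/8}\quad\text{on }\overline\cO_m.
\]
Summing over $s,s/2,s/4,\dots$ shows that $\nabla v_f$ is continuous and $|\nabla v_f-\nabla v_{f_s}|\le Cs^{1/8}$. For the last claim, apply the same argument to $w=v_{f_s}-v_{\tilde f_s}$ with $s=\|f-\tilde f\|_\infty$.
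\end{proof}

To pass from irregularity of the value to non-solvability of Problem \ref{prb} we need the next lemma. It follows from the usual scaling argument for gradient constraints, see Appendix \ref{app:uniq}.
\begin{lemma}\label{lem:uniq}
For any cost $f$, a solution of Problem \ref{prb} must equal $v_f$.
\end{lemma}

\begin{remark}\label{rem:d1}
For $d=1$ Lipschitz costs suffice. Indeed, if $f$ is smooth then $|\partial_{xx}v_f|=|\partial_xf|$ a.e.\ on $\cM_f$, and $\cH v_f\le rv_f-h$ a.e.\ elsewhere. Together with $\partial_tv_f\le C$ and \eqref{eq:low}, this gives $|\cH v_f|\le C(1+|\partial_xf|)$. This bound can replace Proposition \ref{prp:Lp} in the proof of Theorem \ref{thm:pos}, for every $p\in(1,\infty)$.
\end{remark}

\section{The Action Region of a Typical Cost}\label{sec:gen}
\subsection{First integrals}
The grooves will follow level sets of a function that is constant along a given vector field. This is where $d\ge2$ is needed. Write $x=(x_1,x')$ and let $\nabla'$ be the gradient in $x'\in\R^{d-1}$. The next lemma is proved in Appendix \ref{app:flow}.

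\begin{lemma}\label{lem:flow}
Let $Q\subset\R^{d+1}$ be a closed cube and $s\in(0,1]$. Let $Z:\R^{d+1}\to\R^{d-1}$ be smooth, with $|Z|+|\nabla Z|\le L$ and $|D^2Z|+|\partial_tZ|\le L/s$. Then there is a smooth function $y$ with $\partial_{x_1}y+\langle Z,\nabla'y\rangle=0$ such that
\begin{gather}
C^{-1}\le|\nabla y|\le C\quad\text{and}\quad|D^2y|+|\partial_ty|\le C/s\quad\text{on }Q,\label{eq:y1}\\
\big|Q\cap\{\dist(y/\rho,\Z)\le2\kappa\}\big|\le C\kappa\quad\text{for all }\rho,\kappa\in(0,1).\label{eq:y2}
\end{gather}
The constant $C$ depends only on $L$ and $Q$. If $Z$ does not depend on $t$, neither does $y$.
\end{lemma}

For $\kappa\in(0,\frac14)$ fix smooth $1$-periodic functions $\Phi$ and $\beta$ such that
\begin{equation}\label{eq:Phi}
\begin{aligned}
&\Phi''\ge-1,&&\Phi''=-1\text{ where }\dist(\cdot,\Z)\ge\kappa,\\
&0\le\beta\le1,&&\beta=0\text{ where }\dist(\cdot,\Z)\le\kappa,\quad\beta=1\text{ where }\dist(\cdot,\Z)\ge2\kappa.
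\end{aligned}
\end{equation}
To obtain $\Phi$, let $1+\Phi''$ be a non-negative periodic bump of mean one supported near $\Z$.

\subsection{Shrinking the action region}
\begin{proposition}\label{prp:key}
Let $f\in\cF_\omega$ be smooth, let $\cK\subset(0,T)\times\R^d$ be compact and let $\eta>0$. There is a smooth $\tilde f\in\cF_\omega$ with $\|\tilde f-f\|_\omega<\eta$ and $|\cM_{\tilde f}\cap\cK|<\eta$.
\end{proposition}
\begin{proof}
Write $v=v_f$. We shall choose a groove width $\kappa$, then a curvature $K\ge1$, and then a scale $s$. Constants $c,C>0$ may depend on $f$, $\cK$, $\eta$ and $\kappa$, but not on $K$, $s$ or $k$.

\smallskip
{\em Step 1: localisation.} Where $v=g$ we have $|\nabla v|=|\nabla g|<f$. So the compact set $\cM_f\cap\cK$, which we may assume non-empty, lies in the set $\cC$ of Lemma \ref{lem:hess}. On it $\nabla v\ne0$. Let $Q_1,\dots,Q_J$ be those closed cubes of a grid in $\R^{d+1}$ that meet $\cM_f\cap\cK$. Their union $Q$ is a neighbourhood of $\cM_f\cap\cK$. We take the grid so fine that each concentric cube $3Q_j$ lies in $\cC$, and that on each $3Q_j$ some component of $\nabla v$ has no zero.

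Choose smooth $[0,1]$-valued functions $\zeta_j$ and $\bar\zeta_j$, supported in the interior of $Q_j$, such that $\zeta_j=1$ on $\supp\bar\zeta_j$ and $\sum_j|Q_j\cap\{\bar\zeta_j<1\}|<\eta/3$.

\smallskip
{\em Step 2: smoothing the direction of push.} Multiply $v$ by a function in $C_c^\infty(\cC)$ that equals one on all the cubes $3Q_j$, and call the product $\bar v$. Let $v^s$ be the convolution of $\bar v$ with $s^{-d-2}\phi_0(t/s^2,x/s)$, where $\phi_0\in C_c^\infty(\R^{d+1})$ is an even probability density. Then $\nabla v^s\to\nabla\bar v$ uniformly, and Lemma \ref{lem:hess} gives
\begin{equation}\label{eq:vs}
|D^2v^s|\le C,\qquad|D^3v^s|+|\partial_t\nabla v^s|\le C/s.
\end{equation}
We claim that
\begin{equation}\label{eq:rho}
\rho\coloneqq s^2+\|\nabla v^s-\nabla\bar v\|_{L^2}=o(s)\quad\text{as }s\to0.
\end{equation}
The claim is verified after the present proof.

Fix $j$ and suppose, after relabelling coordinates, that $\partial_{x_1}v\neq0$ on $3Q_j$. For small $s$, let $Z$ be $\nabla'v^s/\partial_{x_1}v^s$ times a fixed cut-off function that equals one on $Q_j$ and is supported in $2Q_j$. By \eqref{eq:vs}, Lemma \ref{lem:flow} applies with $L$ independent of $s$. It yields $y_j$ which satisfies \eqref{eq:y1} and \eqref{eq:y2} on $Q_j$, and
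\begin{equation}\label{eq:orth}
\langle\nabla v^s,\nabla y_j\rangle=0\quad\text{on }Q_j.
\end{equation}
The constant in \eqref{eq:y2} does not depend on $\kappa$ or $s$. So we can fix $\kappa$ such that, for all small $s$,
\begin{equation}\label{eq:chi}
\chi\coloneqq\sum_j\bar\zeta_j\,\beta(y_j/\rho)\quad\text{satisfies}\quad0\le\chi\le1,\qquad|Q\cap\{\chi<1\}|<2\eta/3.
\end{equation}

\smallskip
{\em Step 3: the grooves.} Let
\[
P=K\rho^2\sum_j\zeta_j\,\Phi(y_j/\rho),\qquad\tilde f=(f^2+P)^{1/2}.
\]
By \eqref{eq:y1} we have $|P|\le CK\rho^2$ and
\[
|\partial_tP|+|\nabla P|+\Big|D^2P-K\sum_j\zeta_j\Phi''(y_j/\rho)\nabla y_j\otimes\nabla y_j\Big|\le CK\rho/s.
\]
For fixed $K$, \eqref{eq:rho} and \eqref{eq:crit} show that $\|\tilde f-f\|_\omega\to0$ as $s\to0$. From now on $s$ is small, depending on $K$. Then $\tilde f$ is a smooth element of $\cF_\omega$, with $\|\tilde f-f\|_\omega<\eta$ and $f/2\le\tilde f\le2f$. By Lemma \ref{lem:C1}, $\cM_{\tilde f}\cap\cK\subset Q$. Ellipticity, \eqref{eq:y1} and \eqref{eq:Phi} give
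\begin{equation}\label{eq:curv}
|\cL\tilde f^2|\le CK\ \text{ on }\RT,\qquad\cL\tilde f^2\le C-2cK\ \text{ on }\{\chi>0\}.
\end{equation}
By Lemma \ref{lem:energy} and the definition of $\rho$, we have $\|\nabla v_{\tilde f}-\nabla v^s\|_{L^2(Q)}\le CK^{1/2}\rho$. Although $\nabla\chi$ is of size $1/\rho$, the orthogonality \eqref{eq:orth} therefore gives
\begin{equation}\label{eq:align}
\big\|\langle\nabla v_{\tilde f},\nabla\chi\rangle\big\|_{L^2(Q)}\le C+\frac C\rho\|\nabla v_{\tilde f}-\nabla v^s\|_{L^2(Q)}\le CK^{1/2}.
\end{equation}

\smallskip
{\em Step 4: there is little action between the grooves.} Now let $u,z,\mu$ be the functions in Theorem \ref{thm:BDI} for the cost $\tilde f$. Proposition \ref{prp:Lp} with $p=p_0+1\ge4$, and \eqref{eq:curv}, bound $\mu$ and $\Delta u$ in $L^4(Q)$ by $CK^{1/2}$. The $L^1$ bound in Lemma \ref{lem:energy} does not involve $K$. By interpolation,
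\begin{equation}\label{eq:interp}
\|\mu\|_{L^2(Q)}\le\|\mu\|_{L^1(Q)}^{1/3}\|\mu\|_{L^4(Q)}^{2/3}\le CK^{1/3},\qquad\|\Delta u\|_{L^2(Q)}\le CK^{1/2}.
\end{equation}
Take $0<\gamma<\inf(\tilde f^2-|\nabla g|^2)$, so that $|\nabla u|\ge|\nabla g|$ on $\{z>-\gamma\}$. Since $N^2-C(1+N)$ is bounded below, \eqref{eq:z} and \eqref{eq:curv} give, for $K$ large,
\[
\cH z\ge cK+2\langle\nabla u,\nabla\mu\rangle\quad\text{a.e.\ on }\{\chi>0,\ z>-\gamma\}.
\]
Let $\Gamma\in C^2(\R)$ be convex, with $\Gamma=0$ on $(-\infty,-\gamma]$ and $\Gamma'=1$ on $[-\gamma/2,\infty)$. We have $\Gamma'(z)\nabla\mu=\nabla\mu$, because $\nabla\mu=0$ where $z\le0$. Hence
\[
\cH\Gamma(z)\ge\Gamma'(z)\cH z\ge cK\,\Gamma'(z)+2\langle\nabla u,\nabla\mu\rangle\quad\text{a.e.\ on }\{\chi>0\}.
\]
Multiply by $\chi$ and integrate by parts:
\begin{equation}\label{eq:main}
cK\int\chi\,\Gamma'(z)\le\int\Gamma(z)\cH^*\chi+2\int\mu\big(\langle\nabla u,\nabla\chi\rangle+\chi\Delta u\big).
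\end{equation}
As $k\to\infty$, we have $\nabla u\to\nabla v_{\tilde f}$ and $z\to|\nabla v_{\tilde f}|^2-\tilde f^2\le0$, uniformly on $Q$. So for large $k$ we have $0\le\Gamma(z)\le2\gamma$ on $Q$ and $\Gamma'(z)=1$ on $\cM_{\tilde f}\cap Q$. Insert \eqref{eq:align} and \eqref{eq:interp} into \eqref{eq:main}, let $k\to\infty$, and then let $\gamma\to0$. This gives
\[
cK\int_{\cM_{\tilde f}}\chi\le CK^{1/3}K^{1/2}.
\]
By \eqref{eq:chi}, $|\cM_{\tilde f}\cap\cK|\le2\eta/3+CK^{-1/6}$, which is less than $\eta$ for $K$ large.
\end{proof}

\begin{proof}[{\bf Proof of \eqref{eq:rho}}]
Let $(\lambda,\xi)$ be the Fourier variables dual to $(t,x)$. Since $\phi_0$ is even,
\[
|1-\hat\phi_0(s^2\lambda,s\xi)|\le C\min\{1,s^2(|\lambda|+|\xi|^2)\}.
\]
Thus $s^{-2}|1-\hat\phi_0(s^2\lambda,s\xi)|^2|\xi|^2$ tends to zero pointwise and is at most $C(|\lambda|+|\xi|^2)^2$. Since $\partial_t\bar v$ and $D^2\bar v$ are in $L^2$, Plancherel's theorem and dominated convergence give the claim.
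\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}
Let $\cK_j$ be compact sets increasing to $(0,T)\times\R^d$, and let
\[
\mathcal U_j=\{f\in\cF_\omega:|\cM_f\cap\cK_j|<1/j\}.
\]
If $f\in\mathcal U_j$, choose an open set $V\supset\cM_f\cap\cK_j$ with $|V|<1/j$. On the compact set $\cK_j\setminus V$ we have $|\nabla v_f|<f$, and by Lemma \ref{lem:C1} this persists for costs close to $f$. So $\mathcal U_j$ is open. It is dense by Proposition \ref{prp:key} and the definition of $E_\omega$. By Baire's theorem $\bigcap_j\mathcal U_j$ is a dense $G_\delta$ subset of $\cF_\omega$, and its elements satisfy $|\cM_f|=0$.

Fix such an $f$. Applying \eqref{eq:low} to $f_s$ and letting $s\to0$ gives $\cH v_f\ge-C$ in distributions. So $\cH v_f$ is a Radon measure on $(0,T)\times\R^d$. By Lemma \ref{lem:C1}, a compact set that misses $\cM_f$ also misses $\cM_{f_s}$ for small $s$. Hence $\cH v_f\le rv_f-h$ as measures on the complement of $\cM_f$.

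If $\cH v_f$ has a non-zero singular part, then $v_f\notin W^{1,2,1}_\loc$, and (ii) holds by Lemma \ref{lem:uniq}. Otherwise $\cH v_f$ is a function. Since $|\cM_f|=0$, it satisfies $-C\le\cH v_f\le rv_f-h$ a.e. By linear theory $v_f$ is then locally of class $W^{1,2,p}$ on $(0,T)\times\R^d$ for all finite $p$. Let $X$ be the uncontrolled diffusion. The It\^o--Krylov formula \cite[Sec.\ 2.10]{Kr} shows that
\[
e^{-rs}v_f(t+s,X_s)+\int_0^se^{-r\lambda}h(t+\lambda,X_\lambda)\ud\lambda
\]
is a supermartingale. It is bounded and continuous, so this holds on the closed interval $[0,T-t]$. As $v_f\ge g$, the control $\nu\equiv0$ gives a payoff of at most $v_f(t,x)$ against every $\tau$. This is (i).\qed

\section{Time-Homogeneous Examples}\label{sec:ex}
Here $b=0$, $\sigma=I$ and $r=0$. Let $B_*$ be the open unit ball centred at $5e_1$. Denote by $\mathcal W$ the set of functions $w\in C^1(\R^d)$ which vanish outside $B_*$ and satisfy $|\nabla w|\le\frac12$ and, in distributions, $\Delta w\ge-1$. We first plant any such $w$ in a value function.

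\begin{lemma}\label{lem:plant}
There are time-independent, non-negative $g,h\in C_b^\infty$ and constants $c_0,c_1$ such that, for every $w\in\mathcal W$, the function $f=|e_1+\nabla w|$ is a cost and
\[
v_f(t,x)=x_1+w(x)+c_0(T-t)+c_1\qquad\text{for }t\le T/2\text{ and }1\le x_1\le7.
\]
\end{lemma}
\begin{proof}
Take even functions $U,G\in C_b^\infty(\R)$, vanishing at zero, whose derivatives on $[0,\infty)$ lie in $[0,1]$. We require $U'=1$ on $[1,7]$, $G=U$ on $[0,2]$, and $G'=0$ on $[3,\infty)$. Let $H\ge0$ be smooth, zero on $[-1,1]$, and equal to a large constant outside $(-2,2)$. Put
\[
c_0=\tfrac12\|U''\|_\infty,\qquad g=G(x_1),\qquad h=c_0-\tfrac12U''(x_1)+H(x_1),\qquad V=U(x_1)+w.
\]
Then $|\nabla g|\le f$, so $f$ is a cost. Also $|\nabla V|\le f$, with equality for $1\le x_1\le7$.

For the lower bound take a smooth $\lambda:[0,T]\to[0,1]$ with $\lambda=1$ on $[0,T/2]$ and $\lambda(T)=0$. The function $\underline u=\lambda V+(1-\lambda)g+c_0(T-t)$ satisfies $\underline u(T,\cdot)=g$, $|\nabla\underline u|\le f$ and
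\[
\cH\underline u+h=\lambda'(V-g)+\tfrac12(1-\lambda)(G''-U'')+\tfrac12\lambda\Delta w+H\ge0
\]
in distributions. Indeed, the first three terms vanish for $|x_1|\le2$ and are bounded below independently of $w$. Mollify $\underline u$ in space. The mollified functions have gradient at most $(1+o(1))f$, and $\cH$ maps them to functions no smaller than $-h-o(1)$, uniformly. It\^o's formula gives, in the limit, $\underline u(t,x)\le\cJ_{t,x}(n,\nu,T-t)$ for every control. So $v_f\ge V+c_0(T-t)$ for $t\le T/2$.

For the upper bound, first let $|x_1|\le1$ and reflect the first coordinate of $X$ at $\pm1$. By It\^o's formula the payoff against any $\tau$ is $U(x_1)+c_0\E[\tau]$. Thus $v_f\le V+c_0(T-t)$ on this strip. Now let $1\le x_1\le7$. There $\partial_{x_1}V\ge\frac12$, so by Peano's theorem an integral curve of $-\nabla V$ leads from $x$ to a point $\bar x$ with $\bar x_1=1$. The integral of $f$ along this curve, with respect to arc length, is $V(x)-V(\bar x)$. Since $|\nabla v_{f_s}|\le f_s$, letting $s\to0$ gives $v_f(t,x)-v_f(t,\bar x)\le V(x)-V(\bar x)$. The lemma follows with $c_1=U(1)-1$.
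\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:ex}}]
(a) We construct $w_i\in C_c^\infty(B_*)$ with $|\nabla w_i|<\frac12$ and $1+\Delta w_i>0$, starting from $w_0=0$. Along with them we construct $[0,1]$-valued functions $\chi_i\in C_c^\infty(B_*)$ such that
\begin{equation}\label{eq:ind}
|B_*|+\int w_i\Delta\chi_j=\int_{B_*}\big[\chi_j(1+\Delta w_i)+1-\chi_j\big]<2^{-j},\qquad1\le j\le i.
\end{equation}
Write $f^{(i)}=|e_1+\nabla w_i|$. Given $w_i$, Lemma \ref{lem:flow} with $Z=\nabla'w_i/(1+\partial_{x_1}w_i)$ yields $y(x)$ with $\langle e_1+\nabla w_i,\nabla y\rangle=0$. For $\kappa\in(0,\frac14)$ and a $[0,1]$-valued $\zeta\in C_c^\infty(B_*)$, set
\[
w_{i+1}=w_i+\rho^2A\,\Phi(y/\rho),\qquad A=(1-\kappa)\zeta\,(1+\Delta w_i)|\nabla y|^{-2}.
\]
Below, $\Phi$ and its derivatives are evaluated at $y/\rho$. By orthogonality there is no term of order $\rho$ in
\[
(f^{(i+1)})^2-(f^{(i)})^2=\rho^2\Big(2\Phi\,\langle e_1+\nabla w_i,\nabla A\rangle+\big|A\Phi'\nabla y+\rho\Phi\nabla A\big|^2\Big).
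\]
This function is $O(\rho)$ in $C^1$ and $O(1)$ in $C^2$. So, as $\rho\to0$, we have $w_{i+1}\to w_i$ in $C^1$ and, by \eqref{eq:crit}, $f^{(i+1)}\to f^{(i)}$ in $E_\omega$. Moreover,
\[
1+\Delta w_{i+1}=(1+\Delta w_i)\big(1+(1-\kappa)\zeta\Phi''\big)+O(\rho).
\]
This is positive for small $\rho$. It equals $\kappa(1+\Delta w_i)+O(\rho)$ where $\zeta=1$ and $\dist(y/\rho,\Z)\ge\kappa$. By \eqref{eq:y2} we can fix $\zeta$ and $\kappa$ so that $\int_{B_*}\min\{1+\Delta w_{i+1},1\}<2^{-i-1}$ for all small $\rho$. A smooth approximation $\chi_{i+1}$ of the indicator of $\{\Delta w_{i+1}<0\}$ then satisfies \eqref{eq:ind} for $w_{i+1}$. The finitely many earlier inequalities in \eqref{eq:ind} persist for small $\rho$, because $w_{i+1}\to w_i$ uniformly.

Taking $\rho$ small enough at each step, we obtain $w_i\to w\in\mathcal W$ in $C^1$ and $f^{(i)}\to f=|e_1+\nabla w|$ in $E_\omega$, with $\|f-1\|_\omega$ as small as we like. Suppose that $\Delta w\in L^1(\R^d)$. Letting $i\to\infty$ in \eqref{eq:ind} gives $\int_{B_*}\min\{1+\Delta w,1\}\le2^{-j}$ for all $j$. So $\Delta w=-1$ a.e.\ in $B_*$, while $\Delta w=0$ a.e.\ outside. This contradicts $\int\Delta w=0$. By Lemma \ref{lem:plant}, $v_f\notin W^{1,2,1}_\loc$, and Lemma \ref{lem:uniq} completes the proof of (a).

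\smallskip
(b) Following \cite[Example 1.3]{ASW}, take $w=\epsilon\,\zeta(x)|x_2|^{2-1/q}$, where $0\le\zeta\in C_c^\infty(B_*)$ equals one near $5e_1$. The only unbounded term in $\Delta w$ is non-negative, so $w\in\mathcal W$ for small $\epsilon>0$. The function $f^2-1=2\partial_{x_1}w+|\nabla w|^2$ is a sum of smooth multiples of $|x_2|^{2-1/q}$ and $|x_2|^{2-2/q}$. It is of class $C^1$ and its second derivatives are $O(|x_2|^{-2/q})$, so it lies in $W^{2,p/2}$ for $2\le p<q$. Near $5e_1$, the derivative $\partial_{x_2x_2}w$ is a positive multiple of $|x_2|^{-1/q}$, which is not in $L^q$. Lemma \ref{lem:plant} gives the claim.
\end{proof}

\section{Short remark about scope}
The loss of regularity is not caused by the stopper. For $g=0$ it is optimal to stop at maturity, so Theorem \ref{thm:generic} also covers pure singular control problems. The grooves in Proposition \ref{prp:key} follow $\nabla v(t,\cdot)$ and so move with time. For that reason we obtain examples, but not genericity, among time-independent costs. Theorem \ref{thm:pos} is proved for bounded data and a uniformly elliptic diffusion, which is a subclass of the setting of \cite{BDI}. We do not know whether it holds for $2\le p\le p_0$.

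\appendix
\section{}
\subsection{Proof of Lemma \ref{lem:hess}}\label{app:hess}
Here constants may depend on derivatives of $f$, but not on $k$. Let $\xi\in C_c^\infty(\cC)$ with $0\le\xi\le1$. For large $k$ we have $\pi=0$ near $\supp\xi$, and $u$ is smooth there by Schauder theory. Let $\lambda$ be the largest eigenvalue of $D^2u$, and let $(t_0,x_0)$ maximise $\xi^2\lambda+|\nabla u|^2$ over $\supp\xi$. We bound $\xi^2\lambda$ at this point. We may assume that it is at least one, so that $1\le\xi^{-2}\le\lambda\le CN$.

Let $e$ be a unit eigenvector for $\lambda$ at $(t_0,x_0)$. To cancel the third derivatives produced by the variable coefficients, we let this direction rotate. Put
\[
R=\tfrac12\big((\partial_ea)a^{-1}\big)(x_0),\qquad E(x)=\frac{e+R(x-x_0)}{|e+R(x-x_0)|},\qquad q=\langle D^2u\,E,E\rangle.
\]
Then $q\le\lambda$, with equality at $(t_0,x_0)$. So $\xi^2q+|\nabla u|^2$ has a local maximum there. All expressions below are evaluated at that point.

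The vectors $\partial_{x_j}E=Re_j-\langle Re_j,e\rangle e$ are orthogonal to $e$. Hence $\nabla q=\nabla u_{ee}$, and
\begin{align*}
\cH q&=\cH u_{ee}+2\sum_{i,j}a_{ij}\langle\nabla u_{ex_i},\partial_{x_j}E\rangle+O(N)\\
&=\cH u_{ee}+\tr(\partial_ea\,D^2u_e)+O(N+|\nabla q|)=\partial_{ee}(\cH u)+O(N+|\nabla q|).
\end{align*}
Write $\psi'=\psi_\eps'(z)$ and $\cH'=\cH-2\psi'\langle\nabla u,\nabla\rangle$. By convexity of $\psi_\eps$,
\[
\partial_{ee}\mu\ge\psi'z_{ee}\ge\psi'\big(2\langle\nabla u,\nabla q\rangle+2\lambda^2-C\big).
\]
So \eqref{eq:pen} and \eqref{eq:boch} give
\[
\cH'q\ge\psi'(2\lambda^2-C)-C(N+|\nabla q|),\qquad\cH'|\nabla u|^2\ge N^2-CN-C\psi'.
\]
The first-order condition at the maximum gives $\xi^2|\nabla q|\le CN$, and hence $\xi|\nabla q|\le CN^{3/2}$. Therefore
\begin{align*}
0\ge\cH'(\xi^2q+|\nabla u|^2)&=\xi^2\cH'q+\lambda\cH'\xi^2+\langle a\nabla\xi^2,\nabla q\rangle+\cH'|\nabla u|^2\\
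&\ge N^2-CN^{3/2}+\psi'\big(2(\xi\lambda)^2-C\xi\lambda-C\big).
\end{align*}
It follows that $N\le C$ or $\xi\lambda\le C$. In both cases $\xi^2\lambda\le C$ at $(t_0,x_0)$, and hence on $\supp\xi$.

By \eqref{eq:muN}, $\tr(aD^2u)\ge-C$, so $|D^2u|\le C$ on $\{\xi=1\}$. There \eqref{eq:pen} bounds $\partial_tu$ from below, and Theorem \ref{thm:BDI} bounds it from above. These bounds pass to the limit $v_f$.\qed

\subsection{Proof of Lemma \ref{lem:uniq}}\label{app:uniq}
We use the following consequence of the maximum principle in \cite{T}. A function of class $W^{1,2,p}$, $p>d+2$, cannot have an interior local maximum if $\cH$ maps it to a function that is a.e.\ bounded below by a positive constant nearby. Let $\Xi=e^{\Lambda(T-t)}(1+|x|^2)+1/t$, with $\Lambda$ so large that $\cH\Xi\le-1$.

Let $u$ solve Problem \ref{prb}. It grows at most linearly, because $|\nabla u|\le f$. For $\kappa>0$ consider $u-\|g\|_\infty-(T-t)\|h\|_\infty-\kappa\Xi$. If this function were positive somewhere, it would have a positive maximum with $0<t<T$. Near that point $u>g$, so its image under $\cH$ would be at least $\kappa$, which is impossible. Hence $0\le u\le M$.

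Now let $\tilde u$ solve Problem \ref{prb} for a cost $\tilde f$, and let $\vartheta\in(0,1)$ satisfy $\inf(\tilde f-\vartheta f)>0$. We claim that $\vartheta u\le\tilde u$. Otherwise, for small $\kappa$, the function $w=\vartheta u-\tilde u-\kappa\Xi$ has a positive maximum with $0<t<T$. At that point $u>\tilde u\ge g$ and $\kappa|x|^2\le M$. Therefore $|\nabla\tilde u|\le\vartheta f+C\sqrt\kappa<\tilde f$ there. Nearby,
\[
\cH w\ge r(\vartheta u-\tilde u)+(1-\vartheta)h+\kappa\ge\kappa\quad\text{a.e.},
\]
which is again impossible. Apply the claim to the pairs $(u,v_{f_s})$ and $(v_{f_s},u)$, let $s\to0$, and then let $\vartheta\to1$.\qed

\subsection{Proof of Lemma \ref{lem:flow}}\label{app:flow}
For fixed $t$, consider the equation $\ud x'/\ud x_1=Z(t,x_1,x')$. Let $Y(t,x)\in\R^{d-1}$ be the value at $x_1=0$ of the solution through $x$, and let $y$ be the first component of $Y$. Since $Y$ is constant along solutions, $\partial_{x_1}y+\langle Z,\nabla'y\rangle=0$.

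For bounded $x_1$, Gronwall's lemma shows that $x'\mapsto Y(t,x_1,x')$ is bi-Lipschitz with constant $C$. The variational equations for the second derivatives of the flow in $x'$, and for its derivative in $t$, have coefficients bounded by $L$ and forcing terms bounded by $C/s$. So these derivatives of $Y$ are at most $C/s$. Derivatives of $y$ that involve $x_1$ are read off from the transport equation. This proves \eqref{eq:y1}.

For fixed $(t,x_1)$, the map $Y$ sends the section of $Q$ into a ball of radius $C$. The points of this ball whose first coordinate is within $2\kappa\rho$ of $\rho\Z$ form a set of measure at most $C\kappa$. The bi-Lipschitz property and Fubini's theorem give \eqref{eq:y2}.\qed

\begin{thebibliography}{99}
\bibitem{ASW} J.~Andersson, H.~Shahgholian and G.S.~Weiss. Double obstacle problems with obstacles given by non-$C^2$ Hamilton--Jacobi equations. {\em Arch.\ Ration.\ Mech.\ Anal.} 206, 2012. arXiv:1201.4825.
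\bibitem{BD} A.~Bovo and T.~De Angelis. On the saddle point of a zero-sum stopper vs.\ singular-controller game. arXiv:2401.17719.
\bibitem{BDI} A.~Bovo, T.~De Angelis and E.~Issoglio. Variational inequalities on unbounded domains for zero-sum singular-controller vs.\ stopper games. arXiv:2203.06247.
\bibitem{BDP1} A.~Bovo, T.~De Angelis and J.~Palczewski. Zero-sum stopper vs.\ singular-controller games with constrained control directions. arXiv:2306.05113.
\bibitem{BDP2} A.~Bovo, T.~De Angelis and J.~Palczewski. Stopper vs.\ singular-controller games with degenerate diffusions. arXiv:2312.00613.
\bibitem{BM} A.~Bovo and A.~Milazzo. Global regularity of the value function in a stopper vs.\ singular-controller game. arXiv:2506.19129.
\bibitem{CQ} X.~Chen and S.~Qian. Regularity of concave singular control value functions. arXiv:2609.23028.
\bibitem{DEP} L.~De Pascale, L.C.~Evans and A.~Pratelli. Integral estimates for transport densities. {\em Bull.\ London Math.\ Soc.} 36, 2004.
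\bibitem{E} L.C.~Evans. A second order elliptic equation with gradient constraint. {\em Comm.\ Partial Differential Equations} 4, 1979.
\bibitem{HM} R.~Hynd and H.~Mawi. On Hamilton--Jacobi--Bellman equations with convex gradient constraints. arXiv:1412.6202.
\bibitem{IK} H.~Ishii and S.~Koike. Boundary regularity and uniqueness for an elliptic equation with gradient constraint. {\em Comm.\ Partial Differential Equations} 8, 1983.
\bibitem{KM} M.~Kelbert and H.A.~Moreno-Franco. HJB equations with gradient constraint associated with controlled jump-diffusion processes. arXiv:1701.07291.
\bibitem{Kr} N.V.~Krylov. {\em Controlled Diffusion Processes}. Springer, 1980.
\bibitem{L} P.-L.~Lions. Quelques remarques sur les probl\`emes elliptiques quasilin\'eaires du second ordre. {\em J.\ Analyse Math.} 45, 1985.
\bibitem{N} J.~Nash. $C^1$ isometric imbeddings. {\em Ann.\ of Math.} 60, 1954.
\bibitem{S} M.~Safdari. Double obstacle problems and fully nonlinear PDE with non-strictly convex gradient constraints. arXiv:1907.04683.
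\bibitem{T} K.~Tso. On an Aleksandrov--Bakel'man type maximum principle for second-order parabolic equations. {\em Comm.\ Partial Differential Equations} 10, 1985.
\bibitem{W} M.~Wiegner. The $C^{1,1}$-character of solutions of second order elliptic equations with gradient constraint. {\em Comm.\ Partial Differential Equations} 6, 1981.
\bibitem{Zhu} H.~Zhu. Generalized solution in singular stochastic control: the nondegenerate problem. {\em Appl.\ Math.\ Optim.} 25, 1992.
\end{thebibliography}

\end{document}
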